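# Optimal design-based estimation under coupled stratified spatial sampling with application to canopy coverage estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total of an attribute over a planar region is often estimated by placing one uniform site in each of $n$ strata, independently. The variance of the usual estimator then stalls at the order $n^{-2}$, however smooth the attribute is. It is shown that independence alone causes this barrier. Suppose that the strata have diameter $O(n^{-1/2})$, that each contains a square of comparable size, and that the region satisfies an area density condition. For each $\varepsilon\in(0,1]$, a scheme is constructed which keeps the strata, the uniform law of each site and the estimator. For every square-integrable attribute, its variance is at most $1+\varepsilon$ times the variance under independence. For fixed $\varepsilon$, it attains the minimax order $n^{-1-s}$ for all degrees of smoothness $s>0$ at once. For $s>1$, the best worst-case variance of any such scheme with the factor $1+\varepsilon$ is of exact order $n^{-2}(1+\varepsilon n)^{1-s}$, and the same construction attains it. A conservative single-sample variance estimator of optimal order is also given.

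## 1. Introduction

In many environmental surveys the attribute of interest is a fixed function $y$ on a planar study region $A$, and the target is
$$T=\int_A y(u)\,du .$$
Under the design-based approach all randomness comes from the placement of the sample sites [Cordy (1993), Stevens (1997)]. The scheme must be chosen before $y$ is seen, and it usually serves many attributes, some smooth and some very irregular.

Under "one-per-stratum" Stratified Sampling (SS), the region is divided into strata $A_1,\dots,A_n$ with areas $a_1,\dots,a_n$. A site $V_i$ is drawn uniformly in $A_i$, independently of the other sites, and $T$ is estimated by
$$\widehat T_n=\sum_{i=1}^n a_i\,y(V_i). \tag{1.1}$$
Barabesi, Franceschi and Marcheselli (2012) stress that this scheme fits irregular regions, has a fixed sample size and respects strata imposed for practical reasons. They prove that its variance is $O(n^{-1-s})$ for Hölder attributes of order $s\le1$. Further smoothness is wasted, since the order stays at $n^{-2}$ [for square strata see, e.g., He and Zhu (2019)]. By contrast, the minimax order among all methods based on $n$ observations is $n^{-1-s}$ for every $s$ [Bakhvalov (1959)].

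Several ways of reaching higher orders are known in Monte Carlo integration. Haber (1969) and Chopin and Gerber (2024) use cubic cells, with several weighted evaluations per cell or with corrections to the estimator. The scrambled nets of Dick (2011) have equal weights on the cube and are built for a preassigned maximal order. The rule of Krieg and Novak (2017) adapts to every order on the cube by means of unequal weights. Recently, Ercan (2026) has obtained equal-weight rules with exact marginals which cover the Sobolev orders below a preassigned design order. On the sphere, Bondarenko, Radchenko and Viazovska (2015) place one point in each cell of a suitable partition so as to integrate polynomials exactly, but their points are deterministic.

In survey sampling, the corresponding tool is the cube method of Deville and Tillé (2004), with its spatial and stratified versions [Grafström and Tillé (2013), Hasler and Tillé (2014)]. It preserves the inclusion probabilities, but in general its final rounding destroys exact balance. Moreover, balancing some attributes inflates the variance of others. Harshaw et al. (2024) study this trade-off for randomized experiments.

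In this paper, the strata are taken as given, each $V_i$ remains exactly uniform on $A_i$, and the estimator remains (1.1). Only the dependence among the sites is changed. It is proven that this suffices to reach the minimax order for all degrees of smoothness simultaneously, while no attribute has its variance inflated by more than a chosen factor $1+\varepsilon$. For smoothness $s>1$, the price of this guarantee is determined up to constants, uniformly in $n$ and $\varepsilon$. The main device is an infinite sequence of cube-method roundings at finer and finer spatial scales. The error of each rounding is cancelled exactly by tilting the distributions of the other sites.

Section 2 states the geometric conditions and the main results. Section 3 deals with variance estimation and Section 4 with canopy coverage. The construction and the proofs are in the Appendix.

## 2. Spatial total estimation

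Let $a(\cdot)$ denote area and $D(u,r)$ the closed disc with centre $u$ and radius $r$. Choose the unit of length so that $\operatorname{diam}(A)\le1$, and put $h=n^{-1/2}$. The strata form a Borel partition of $A$. Throughout, it is assumed that, for some constants $b\ge1\ge c>0$,
$$\operatorname{diam}(A_i)\le bh, \tag{2.1}$$
$$A_i\text{ contains an open square of side }ch, \tag{2.2}$$
$$a(A\cap D(u,r))\ge cr^2\qquad(u\in A,\ 0<r\le1). \tag{2.3}$$

Condition (2.1) is the diameter condition of Barabesi, Franceschi and Marcheselli (2012). Condition (2.2) strengthens their lower bound on the areas; for convex strata satisfying (2.1) the two are equivalent. Condition (2.3) holds automatically, with a smaller $c$, if stratifications satisfying (2.1) and (2.2) exist for every $n$: take $n=\lceil b^2/r^2\rceil$. The strata need not be connected, congruent or of equal area. The letter $C$ denotes positive constants depending only on $b$, $c$ and any parameters shown as subscripts.

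A *coupling* is a joint law of $V_1,\dots,V_n$ under which each $V_i$ is uniform on $A_i$. Under every coupling, (1.1) is the unbiased Horvitz–Thompson estimator. Its variance under SS is
$$\sigma_n^2(y)=\sum_{i=1}^n a_i^2\operatorname{Var}[y(V_i)].$$
A coupling is called *$\varepsilon$-safe* if $\operatorname{Var}[\widehat T_n]\le(1+\varepsilon)\sigma_n^2(y)$ for every $y\in L^2(A)$.

For $\varepsilon\in(0,1]$, the strata are grouped into nested blocks of levels $k=0,1,\dots,K$. A block of level $k$ has diameter of order $L_k(\varepsilon n)^{-1/2}$, where $1=L_0<L_1<\cdots$ depend only on $b$ and $c$. The top level $K$ tends to infinity with $\varepsilon n$. Let $W$ be the span of the functions $p\mathbf 1_B$, where $B$ is a block of level $k$ and $p$ is a polynomial of degree at most $k$. The Appendix defines the blocks precisely and constructs the *Coupled Stratified Sampling* scheme CSS$(\varepsilon)$, which does not depend on $y$ or on its smoothness.

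**Theorem 1.** *Assume (2.1)–(2.3) and let $\varepsilon\in(0,1]$. Then CSS$(\varepsilon)$ is a coupling and, for every $y\in L^2(A)$,*
$$\operatorname{Var}[\widehat T_n]\le(1+\varepsilon)\min_{w\in W}\sigma_n^2(y-w). \tag{2.4}$$
*In particular, the scheme is $\varepsilon$-safe, and $\widehat T_n=T$ almost surely when $y\in W$.*

Thus the plain estimator performs as if the best trend in $W$ had been known and subtracted before the survey.

To measure smoothness, regard $y$ as the restriction to $A$ of a function in $L^2(\mathbb R^2)$, with unitary Fourier transform $\widehat y$. Any extension may be used, since it plays no role in the survey. For $s>0$ put
$$\|y\|_{(s)}^2=\sup_{R\ge0}\,(1+R)^{2s}\int_{|\xi|\ge R}|\widehat y(\xi)|^2d\xi,\qquad \mathcal F_s=\{y:\|y\|_{(s)}\le1\}.$$
This is the norm of the Nikol'skii space $B^s_{2,\infty}$. It is finite on the Sobolev space $H^s$ and for compactly supported Hölder functions of order $s$.

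**Theorem 2.** *Assume (2.1)–(2.3) and let $\varepsilon\in(0,1]$.*

*(i) Under CSS$(\varepsilon)$, for every $s>0$,*
$$\sup_{y\in\mathcal F_s}\operatorname{Var}[\widehat T_n]\le C_{s,\varepsilon}\,n^{-1-s}.$$

*(ii) For every $s>1$, each $\varepsilon$-safe coupling satisfies*
$$\sup_{y\in\mathcal F_s}\operatorname{Var}[\widehat T_n]\ge C_s^{-1}\,n^{-2}(1+\varepsilon n)^{1-s},$$
*while CSS$(\varepsilon)$ satisfies*
$$\sup_{y\in\mathcal F_s}\operatorname{Var}[\widehat T_n]\le C_s\,n^{-2}(1+\varepsilon n)^{1-s}.$$

*(iii) Let $n\varepsilon_n\to\infty$. If $y\in H^1(\mathbb R^2)$ and $\int_A|\nabla y|^2>0$, then $\sigma_n^2(y)$ has exact order $n^{-2}$, whereas $\operatorname{Var}[\widehat T_n]=o(n^{-2})$ under CSS$(\varepsilon_n)$.*

The order in (i) cannot be improved by any method using $n$ observations, even an adaptive or nonlinear one (Remark 1 in the Appendix).

The factor $1+\varepsilon$ cannot be replaced by $1$: a coupling that is never worse than SS has exactly the variance of SS for every attribute (Result 6). However, (iii) with $\varepsilon_n\to0$ shows that SS is asymptotically dominated. The relative loss vanishes uniformly over all attributes, while the relative efficiency tends to infinity for each attribute covered by (iii).

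## 3. Variance estimation

A useful variance estimator should reflect the gain in (2.4). Consider the residual sum of squares
$$\widehat v_n=(1+2\varepsilon)\min_{w\in W}\sum_{i=1}^n a_i^2\bigl(y(V_i)-w(V_i)\bigr)^2 .$$
It is computed from a single sample and requires no knowledge of $s$.

**Theorem 3.** *Assume (2.1)–(2.3), fix $\varepsilon\in(0,1]$ and adopt CSS$(\varepsilon)$.*

*(i) For every $y\in L^2(A)$, $\mathrm E[\widehat v_n]\ge\operatorname{Var}[\widehat T_n]$. For every $s>0$, $\mathrm E[\widehat v_n]\le C_{s,\varepsilon}\|y\|_{(s)}^2\,n^{-1-s}$.*

*(ii) For bounded $y$, let $e_{\infty,n}$ and $e_{2,n}$ be its distances from $W$ in the supremum norm on $A$ and in $L^2(A)$. Suppose that $e_{2,n}>0$ and*
$$e_{\infty,n}/e_{2,n}=o\bigl(n^{1/2}/\log^2n\bigr). \tag{3.1}$$
*Then $\widehat v_n/\mathrm E[\widehat v_n]\to1$ in probability and, with $\Phi$ the standard normal distribution function,*
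$$\liminf_n P\bigl(|\widehat T_n-T|\le z\,\widehat v_n^{1/2}\bigr)\ge2\Phi(z)-1\qquad(z>0).$$

Condition (3.1) prevents the residual variation from being concentrated in a few strata. For a Hölder attribute of order $s$, Taylor's formula gives $e_{\infty,n}=O(n^{-s/2})$. Hence (3.1) holds whenever $e_{2,n}\ge n^{-(1+s)/2+\gamma}$ for some $\gamma>0$, and the resulting conservative intervals have length $O_P(n^{-(1+s)/2})$.

## 4. An application to canopy coverage estimation

Let $\Gamma$ be the region covered by vegetation, with $a(\Gamma)>0$. Suppose that the covered proportion of a circular plot of fixed radius $r$ is recorded at each site, so that
$$y(u)=\frac{a(\Gamma\cap D(u,r))}{\pi r^2}.$$
If $A$ contains every point within distance $r$ of $\Gamma$, then $T=a(\Gamma)$.

The Fourier transform of a disc is $O(|\xi|^{-3/2})$, so $\|y\|_{(3/2)}<\infty$ for every measurable $\Gamma$. If $\Gamma$ has finite perimeter, then $\|\mathbf 1_\Gamma(\cdot+v)-\mathbf 1_\Gamma\|^2_{L^2}=O(|v|)$. This gives $\|\mathbf 1_\Gamma\|_{(1/2)}<\infty$ and hence $\|y\|_{(2)}<\infty$.

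Next consider the line-intercept protocol of Barabesi, Franceschi and Marcheselli (2012), where $y(u)$ is the covered proportion of a transect of fixed length and direction centred at $u$. Again let $A$ contain the support of $y$. If $\Gamma$ is a finite union of polygons with no side parallel to the transects, then $y$ is continuous and piecewise affine. Its gradient is constant on finitely many polygons, so $\|y\|_{(3/2)}<\infty$.

In each case $y\in H^1$ and $\int_A|\nabla y|^2>0$. For fixed $\varepsilon$, Theorem 2 therefore gives the following variances.

| Protocol | Canopy | SS (exact order) | CSS$(\varepsilon)$ |
|---|---|---|---|
| Circular plots | measurable | $n^{-2}$ | $O(n^{-5/2})$ |
| Circular plots | finite perimeter | $n^{-2}$ | $O(n^{-3})$ |
| Transects | polygons, as above | $n^{-2}$ | $O(n^{-5/2})$ |

The smoothness exploited here comes from the field protocol, so the canopy itself may be very irregular. These orders describe dense sampling, with strata that are small relative to the plots or transects. If only presence or absence is recorded at each site and $\Gamma$ has finite perimeter, Theorem 2 gives $O(n^{-3/2})$, as under SS.

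## 5. Concluding remarks

The practical merits of one-per-stratum sampling are given strata, a fixed sample size, uniform selection and one set of weights for all attributes. Under (2.1)–(2.3), these merits are compatible with the minimax order at every degree of smoothness.

Three limitations should be noted. The constants in the construction are large and have not been optimized, so no gain is claimed for surveys with a few dozen sites. The intervals of Theorem 3 are conservative and require (3.1). Finally, the scheme is defined as a limit, although $t$ stages locate every site to within $3b\,2^{-t/2}n^{-1/2}$.

## Appendix

Put $p_0=c^2/(3b^2)$ and $\theta=p_0/8$. Let $m=C_0/\varepsilon$, where $C_0$ is sufficiently large in terms of $b$ and $c$, and set
$$\rho=m^{1/2}h,\qquad \rho_k=L_k\rho .$$
Here $L_0=1$ and $L_{k+1}\ge\Lambda L_k$. The constant $\Lambda\ge16$ is fixed in Result 1, and the $L_k$ are fixed in Result 3. Note that $c^2h^2\le a_i\le b^2h^2$.

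Let $K$ be the largest $k\ge1$ with $\rho_k\le1$ and $L_k\le\log n$. If there is no such $k$, put $K=0$ and $W=\{0\}$, and let CSS be SS; Theorem 1 is then trivial. In all cases,
$$k>K\quad\Longrightarrow\quad\varepsilon n\le C_k. \tag{A.1}$$

**Blocks.** These are formed in the manner of Christ (1990). Regard the strata as blocks of level $-1$, each with one of its points as centre. For $0\le k\le K$, take a maximal $\rho_k$-separated subset of $A$. Assign each block of level $k-1$ to the point $z$ of this subset nearest to its centre, breaking ties arbitrarily. The union of the blocks assigned to $z$ is a block $B$ of level $k$ with centre $z$. Inductively, each child lies within $\rho_k/8$ of its own centre, so
$$A\cap D(z,\rho_k/4)\subset B\subset D(z,2\rho_k).$$
A block is identified with the set of its strata, whose number is written $|B|$. By (2.3),
$$C^{-1}mL_k^2\le|B|\le CmL_k^2. \tag{A.2}$$
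The discs $D_B=D(z,4\rho_k)$ of any one level have bounded overlap, and $D_B$ contains the discs of the children of $B$.

For a block $B$ of level $l$, let $W(B)$ be spanned by the generators of $W$ attached to $B$ and its descendants. For $w\in W(B)$, let $w_i$ be the polynomial that agrees with $w$ on $A_i$. The array $\nabla^kw_i$ of partial derivatives of order $k$, with its Euclidean norm, depends on $i$ only through the block $B_k(i)$ of level $k$ containing $A_i$. Put
$$s_{k,i}(w)=\sup_{D_{B_k(i)}}|\nabla^kw_i|,\qquad S_k(w)^2=\sum_{i\in B}s_{k,i}(w)^2,$$
both being zero for $k>l$.

**Result 1.** *Let $I\subset B$ contain at least a proportion $\theta$ of the strata of each level-$0$ block in $B$. Choose $u_i\in A_i$ for $i\in I$, and put $G_k^2=\sum_{i\in I}|\nabla^kw_i(u_i)|^2$. Then, for all $w\in W(B)$ and $k\ge0$,*
$$\rho_kS_{k+1}\le CS_k,\qquad S_k\le CG_k, \tag{A.3}$$
*with $C$ independent of $k$, of $B$ and of the sequence $(L_k)$.*

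*Proof.* First, if $B'\subset B$ has level $k$ and $f$ is affine, possibly vector-valued, then
$$|B'|\sup_{D_{B'}}|f|^2\le C\sum_{i\in I\cap B'}|f(u_i)|^2 .$$
By projection and scaling, take $f$ scalar with $\sup_{D_{B'}}|f|=1$. If $|\nabla f|\le1/(16\rho_k)$, then $|f|\ge1/2$ on $D_{B'}$. Otherwise $\{|f|\le\tau\}$ is a strip of width at most $32\tau\rho_k$. Comparing areas, it meets at most $C(\tau+m^{-1/2})|B'|$ strata of $B'$. This is below $\theta|B'|/2$ for a small constant $\tau$, which proves the inequality.

Apply it to the affine Taylor polynomial of $\nabla^kw_i$ at the centre of $B'$. The remainder on $D_{B'}$ is at most $8\rho_k^2s_{k+2,i}$. Summing over $B'$,
$$S_k\le C_1(G_k+\rho_k^2S_{k+2}). \tag{A.4}$$
Taylor's formula along segments of length $\rho_k$ starting at $u_i$ also gives
$$G_{k+1}\le C_1(\rho_k^{-1}S_k+\rho_kS_{k+2}).$$
We may take $C_1\ge1$. Combining the two bounds,
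$$\rho_kS_{k+1}\le C_1^2S_k+C_1^2\rho_k^2S_{k+2}+C_1\rho_k\rho_{k+1}^2S_{k+3}.$$

Put $C_2=2C_1^2$ and $\Lambda=4C_1^2C_2^2$. We prove $\rho_kS_{k+1}\le C_2S_k$ by downward induction, the case $k\ge l$ being trivial. By the induction hypothesis, the last two terms above total at most
$$(C_1^2C_2+C_1C_2^2)\Lambda^{-1}\rho_kS_{k+1}\le\tfrac12\rho_kS_{k+1},$$
which completes the induction. Finally, $C_1\rho_k^2S_{k+2}\le C_1C_2^2\Lambda^{-1}S_k\le S_k/2$, so (A.4) gives $S_k\le2C_1G_k$. $\square$

The next result is a version of the rounding of Bansal (2019). It uses the steps of the cube method, the constraint-dropping rule of Beck and Fiala (1981), and a reweighting of leverages as in Cohen et al. (2015). A proof is included for completeness.

**Result 2.** *Let $U$ be finite, $p\in[0,1]^U$ and $0<\alpha<1$. To each member $E$ of a finite family of subsets of $U$, attach a number $t_E>0$ and $d_E$ linear forms in the coordinates in $E$. Suppose that $\sum_{E\ni i}d_E/t_E\le\alpha/2$ for every $i$. Then there is a random $z\in\{0,1\}^U$ with mean $p$ such that*
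$$(1-\alpha)\operatorname{Var}\Bigl[\sum_ix_iz_i\Bigr]\le\sum_ix_i^2\operatorname{Var}[z_i]\qquad(x\in\mathbb R^U). \tag{A.5}$$
*Moreover, each form $\ell$ attached to $E$, with coefficients $\ell_i$, always satisfies*
$$|\ell(z-p)|\le\min(t_E,|E|)\max_i|\ell_i|. \tag{A.6}$$

*Proof.* We run a martingale in the cube, starting at $p$. Let $F\ne\emptyset$ be the current set of fractional coordinates, and call $E$ active if $|E\cap F|>t_E$. The number of forms attached to active sets is
$$d\le\sum_Ed_E|E\cap F|/t_E<\alpha|F|.$$
Let $\Xi$ be their $|F|\times d$ coefficient matrix. We claim that there is a matrix $Q\ne0$ with
$$0\preceq Q\preceq(1-\alpha)^{-1}\operatorname{diag}Q,\qquad Q\Xi=0 .$$

If $d=0$, take the identity. Otherwise, for $\gamma>0$, maximize
$$\alpha\log\det X-\log\det(\gamma I+\Xi^\top X\Xi)$$
over diagonal matrices $X$ with entries in $(0,1]$. A maximizer exists, because the objective tends to $-\infty$ when an entry tends to zero. At the maximizer put
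$$H=X^{1/2}\Xi(\gamma I+\Xi^\top X\Xi)^{-1}\Xi^\top X^{1/2}.$$
Differentiation gives $H_{ii}\le\alpha$, with equality if $X_{ii}<1$. Since $\operatorname{tr}H\le d<\alpha|F|$, some $X_{ii}$ equals $1$. Hence $Q_\gamma=X^{1/2}(I-H)X^{1/2}$ satisfies
$$0\preceq Q_\gamma\preceq X\preceq(1-\alpha)^{-1}\operatorname{diag}Q_\gamma,\qquad \operatorname{tr}Q_\gamma\ge1-\alpha,\qquad \Xi^\top Q_\gamma\Xi\preceq\gamma I .$$
Any limit point as $\gamma\to0$ proves the claim.

Write $Q=\sum_lv_lv_l^\top$ with $v_l\neq0$. Let $\lambda_l^+v_l$ and $-\lambda_l^-v_l$ be the longest moves along $v_l$ that stay in the cube. Choose $l$ with probability proportional to $1/(\lambda_l^+\lambda_l^-)$, and then one of the two moves so that the mean is zero. The covariance of this step is proportional to $Q$, and at least one more coordinate becomes an integer.

Summing the covariances of the finitely many steps gives (A.5). A form attached to $E$ is constant while $E$ is active. Afterwards at most $\min(t_E,|E|)$ of its coordinates change, each by at most $1$ in total. This gives (A.6). $\square$

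**The CSS scheme.** The scheme is run independently in each block of level $K$, so we work in one such block. Passing a rounding error on to other units is reminiscent of Bondesson and Thorburn (2008), and martingales of linearly tilted measures are used by Eldan (2013).

*Cells.* Each stratum is given a binary tree of cells, and each cell has a closed rectangular *frame* containing it. The cell of depth $0$ is $A_i$, framed by a square of side $bh$. Its first child is the square in (2.2), called the *core*, which is framed by its closure. Its second child is the rest of $A_i$, which keeps the frame of $A_i$. Every later cell is split by halving a longest side of its frame. Null cells are discarded.

Frames of depth $t$ have diameter at most $\delta_t=3bh\,2^{-t/2}$, and all frames of $A_i$ lie in $D_{B_0(i)}$. The core and its descendants are rectangles whose sides at depth $t$ are at least $ch\,2^{-t/2}$.

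*States.* At any time, stratum $i$ has a current cell and a probability measure $\mu_i$ on it. Initially these are $A_i$ and the uniform law. A stratum is *good* if its current cell is $A_i$, the core, or a descendant of the core.

*Stages and rounds.* Stage $t=0,1,\dots$ takes every stratum from depth $t$ to depth $t+1$. A stratum still at depth $t$ is *waiting*. Let $J$ be the least integer such that $2^J\ge|B|$ for all level-$0$ blocks $B$. Each stage consists of rounds $j=0,\dots,J$, and each round begins by selecting a set $U$ of *movers*.

If $j<J$, the waiting strata of each level-$0$ block are paired, good with good and the others among themselves, leaving at most one single of each kind. Independent fair coins select one mover from each pair and decide whether each single moves. If $j=J$, all waiting strata move; there are then at most two in each level-$0$ block.

By (A.2), at the start of round $j$ every block $B$ has at most $C2^{-j}|B|$ waiting strata. Since a minimum is at most a geometric mean, the sets of movers $U_j$ in a stage satisfy
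$$\sum_{j=0}^J\min(\eta|B|,|U_j\cap B|)\le C_3\eta^{1/2}|B|\qquad(\eta>0). \tag{A.7}$$

Put $\omega_i=0$ for movers, $\omega_i=2$ for the other waiting strata, and $\omega_i=1$ for strata already at depth $t+1$. Define
$$\langle f,g\rangle_\omega=\sum_i\omega_ia_i^2\operatorname{Cov}_{\mu_i}(f,g),$$
and let $\langle\cdot,\cdot\rangle$ be the same form with all weights equal to $1$. The corresponding seminorms are $\|\cdot\|_\omega$ and $\|\cdot\|$. Elements of $W$ are here taken modulo those that are constant on every stratum.

For a block $B$ of level $k\ge1$, let $\mathcal O_B$ be an $\omega$-orthonormal basis of the orthogonal complement, in $W(B)$, of the sum of the spaces $W(B')$ of its children. It has at most $k+1$ elements, the dimension of the homogeneous polynomials of degree $k$. Together, these bases form an $\omega$-orthonormal basis of $W$.

*Rounding.* For $i\in U$, let $p_i$ be the $\mu_i$-probability of the first child of the current cell. A binary variable $z_i$ selects the first child if $z_i=1$ and the second otherwise. The new measure $\mu_i'$ is $\mu_i$ conditioned on the selected child. For each $f$, the error
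$$\mathcal E(f)=\sum_{i\in U}a_i\int f\,d(\mu_i'-\mu_i)$$
is a linear form in $z-p$. Draw $z$ by Result 2, using the sets $U\cap B$ with thresholds $\eta_k|B|$, where $k$ is the level of $B$. To a block of level $0$ attach the sum of the coordinates. To a block of level $k\ge1$ attach the forms $\mathcal E(\varphi)$, $\varphi\in\mathcal O_B$.

*Compensation.* Put $g=-\sum_B\sum_{\varphi\in\mathcal O_B}\mathcal E(\varphi)\varphi$. For $i\notin U$, set
$$d\mu_i'=\Bigl\{1+\omega_ia_i\Bigl(g_i-\int g_i\,d\mu_i\Bigr)\Bigr\}d\mu_i. \tag{A.8}$$
This ends the round. For every bounded $f$,
$$\sum_ia_i\int f\,d(\mu_i'-\mu_i)=\mathcal E(f)+\langle g,f\rangle_\omega, \tag{A.9}$$
and the right-hand side vanishes for $f\in W$.

**Result 3.** *The numbers $\eta_k$ and $L_k$ can be chosen, depending only on $b$ and $c$, so that every round is well defined with $\alpha=C/m$. The frames of stratum $i$ shrink to a point $V_i$ that is uniform on $A_i$, and $\sum_ia_iw(V_i)=\int w$ almost surely for all $w\in W$.*

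*Proof.* We show by induction over the rounds that, throughout stage $t$:

(a) the logarithm of the density of $\mu_i$ extends to the current frame with Lipschitz constant at most $1/\delta_t$;

(b) every level-$0$ block $B$ contains at least $p_0|B|/2$ good strata.

Assume that they hold at the start of a round, and put $\kappa=h^2\delta_t$. By (a), each density varies by a factor less than $3$ on its cell.

*Equivalence of norms.* For a block $B$ of level at least $1$ and $w\in W(B)$,
$$C^{-1}\kappa S_1(w)\le\|w\|_\omega\le\sqrt2\,\|w\|\le C\kappa S_1(w). \tag{A.10}$$
The upper bound holds because the $\mu_i$-standard deviation of $w$ is at most $\delta_ts_{1,i}$.

For a good stratum, $\mu_i$ dominates a constant multiple of the uniform law on a rectangle with sides at least $\delta_t/C$. The standard deviation is therefore at least $C^{-1}\delta_t|\nabla w_i(u_i)|-\delta_t^2s_{2,i}$, for any point $u_i$ of the cell. By (b) and the pairing, each level-$0$ block $B'$ has at least $p_0|B'|/4-2\ge\theta|B'|$ good strata outside $U$. Applying (A.3) to these strata gives
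$$\|w\|_\omega\ge\kappa\,(C^{-1}-C\delta_t/\rho_1)\,S_1(w).$$
Since $\delta_t/\rho_1\le3bm^{-1/2}$, (A.10) follows. In particular, the bases $\mathcal O_B$ are well defined.

*Size of the basis functions.* If $B$ has level $k\ge1$ and $\varphi\in\mathcal O_B$, then
$$\kappa^2s_{1,i}(\varphi)^2\le M_k/|B|,\qquad M_k=(C_4L_{k-1})^{2k}. \tag{A.11}$$
For $k=1$ the gradient is constant on $B$, and (A.10) suffices.

For $k\ge2$, the array $\Theta=\nabla^k\varphi_i$ is constant on $B$. By (A.3) and (A.10),
$$|B|^{1/2}|\Theta|=S_k(\varphi)\le C\kappa^{-1}(C_2/\rho)^{k-1}.$$
Let $B'$ be a child of $B$. Let $q$ be the polynomial that is homogeneous of degree $k$ about the centre of $B'$ and has $\nabla^kq=\Theta$. On $D_{B'}$,
$$|\nabla q|\le\beta:=(4\rho_{k-1})^{k-1}|\Theta|.$$
The function $(q-\varphi)\mathbf 1_{B'}$ lies in $W(B')$, and $\varphi$ is orthogonal to $W(B')$. Hence this function is the $\omega$-projection of $q\mathbf 1_{B'}$, and its norm is at most $C\kappa|B'|^{1/2}\beta$. Since $s_{1,i}$ is constant on level-$0$ blocks, (A.2) and (A.10) give $s_{1,i}(\varphi)\le CL_{k-1}\beta$ on $B'$. Together with the bound on $|\Theta|$, this proves (A.11).

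*Choice of the constants.* The point of (A.11) is that $M_k$ does not involve $L_k$. Define $\eta_0$ by $C_3\eta_0^{1/2}=p_0/2$. For $k=1,2,\dots$ in turn, define $\eta_k$ by
$$2b^4(k+1)M_kC_3\eta_k^{1/2}=2^{-k}/8,$$
and then choose $L_k\ge\Lambda L_{k-1}$ with $(k+1)/(\eta_kL_k^2)\le2^{-k}$. By (A.2), Result 2 applies with $\alpha=C/m$.

*Proof of (a).* By (A.11), the coefficients of $\mathcal E(\varphi)$ are at most $b^2(M_k/|B|)^{1/2}$ in absolute value. By (A.6), the factor in (A.8) has Lipschitz constant at most $\tau_i/\delta_t$ on the frame, where
$$\tau_i=2b^4\sum_{k=1}^K(k+1)M_k\,\frac{\min(\eta_k|B_k(i)|,\,|U\cap B_k(i)|)}{|B_k(i)|}.$$
By (A.7), the values of $\tau_i$ over a stage sum to at most $1/8$. The factors therefore lie in $[7/8,9/8]$, and (A.8) defines a probability measure. Stage $t$ adds at most $1/(4\delta_t)$ to the Lipschitz constant of the log-density, and conditioning adds nothing. Since $\sum_{t'\le t}1/(4\delta_{t'})\le1/\delta_t$, (a) persists.

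*Proof of (b).* Goodness changes only in stage $0$. There, (a) shows that each mover has probability at least $p_0$ of selecting its core. By (A.6) and (A.7), the number of good strata in a level-$0$ block $B$ is always at least $p_0|B|-C_3\eta_0^{1/2}|B|=p_0|B|/2$.

*The limit.* Each round has finitely many outcomes. Given the current state and $U$, we have $\mathrm E[z]=p$ and hence $\mathrm E[g]=0$. Thus each $\mu_i$ is a measure-valued martingale. It converges weakly to the point mass at $V_i$, so $V_i$ has the initial, uniform law. By (A.9), $\sum_ia_i\int w_i\,d\mu_i$ is constant for $w\in W$. The last assertion follows from the continuity of the $w_i$. $\square$

**Result 4.** *Under CSS, $\operatorname{Var}[\widehat T_n]\le(1+C/m)\sigma_n^2(y)$ for every $y\in L^2(A)$.*

*Proof.* Both sides are continuous in $L^2(A)$, so assume that $y$ is continuous on the plane. Then $\sum_ia_i\int y\,d\mu_i$ is a bounded martingale with limit $\widehat T_n$.

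Consider round $j$ of stage $t$. Let $w^0$ and $w$ be the projections of $y$ on $W$ for $\|\cdot\|$ and $\|\cdot\|_\omega$, respectively. Put $r=\|y-w^0\|^2$, and use primes for quantities after the round. By (A.9), the martingale increment is
$$\mathcal E(y-w)+\langle g,y-w\rangle_\omega=\mathcal E(y-w).$$
Condition on the state and on $U$. By (A.5) and the law of total variance in each stratum,
$$(1-\alpha)\mathrm E[\mathcal E(y-w)^2]\le\|y-w\|^2-\mathrm E\bigl[\|y-w\|'^{\,2}\bigr]\le r-\mathrm E[r']+\|w-w^0\|^2 .$$
Initially $r\le\sigma_n^2(y)$. Summing over the rounds,
$$(1-\alpha)\operatorname{Var}[\widehat T_n]\le\sigma_n^2(y)+\sum_{t,j}\mathrm E\|w-w^0\|^2. \tag{A.12}$$
It remains to bound the last sum by $(C/m)\sigma_n^2(y)$.

Let $\nu$ be the uniform law on the cell of depth $t$ selected by stratum $i$, and put
$$N_{i,t}=a_i\delta_t^{-1}\sup\{\operatorname{Cov}_\nu(y,f):f\text{ is 1-Lipschitz}\}.$$
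By the martingale property, this cell is distributed as the cell containing a uniform point of $A_i$. Let $(\mathcal G_t)$ be the filtration of cells on $A_i$, and put $d_t=\mathrm E[y\mid\mathcal G_{t+1}]-\mathrm E[y\mid\mathcal G_t]$. The corresponding differences of a 1-Lipschitz function are bounded by $\delta_t$. Expanding the covariance in martingale differences,
$$N_{i,t}\le a_i\sum_{t'\ge t}2^{-(t'-t)/2}\,\mathrm E\bigl[|d_{t'}|\,\big|\,\mathcal G_t\bigr].$$
The Cauchy–Schwarz inequality then gives
$$\sum_{i,t}\mathrm E[N_{i,t}^2]\le C\sigma_n^2(y). \tag{A.13}$$

In the current round, let $N_i$ be $N_{i,t}$ or $N_{i,t+1}$, according to the depth of stratum $i$. Let $\nu$ be uniform on its current cell and $\varrho=d\mu_i/d\nu$. Then
$$\operatorname{Cov}_{\mu_i}(y,f)=\operatorname{Cov}_\nu\Bigl(y,\ \varrho\,\bigl(f-\textstyle\int f\,d\mu_i\bigr)\Bigr).$$
By (a), the second argument has Lipschitz constant at most six times that of $f$. Hence, for $v\in W$,
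$$a_i^2|\operatorname{Cov}_{\mu_i}(y,v)|\le CN_i\,\kappa s_{1,i}(v). \tag{A.14}$$
Since $\|w^0\|^2=\langle y,w^0\rangle$, (A.10) and (A.14) yield
$$\kappa^2S_1(w^0)^2\le C\sum_iN_i^2. \tag{A.15}$$

Define functionals on $W$ by $\ell_i(v)=a_i^2\operatorname{Cov}_{\mu_i}(y-w^0,v)$. They sum to zero and do not depend on the coins of the round. For $v=w-w^0$,
$$\|v\|_\omega^2=\sum_i(\omega_i-1)\ell_i(v).$$
By (A.10), it follows that $\|w-w^0\|\le C\|\sum_i(\omega_i-1)\ell_i\|_*$, where $\|\cdot\|_*$ is the Hilbert norm dual to $\|\cdot\|$. Only waiting strata contribute to this sum. By (A.14), they satisfy
$$|\ell_i(v)|\le Cx_i\,\kappa s_{1,i}(v)\quad(v\in W),\qquad x_i=N_{i,t}+\kappa s_{1,i}(w^0).$$

If a set $I$ has at most two strata in each level-$0$ block, then (A.2) and (A.10) give
$$\sum_{i\in I}\kappa^2s_{1,i}(v)^2\le(C/m)\|v\|^2. \tag{A.16}$$
In particular, $\|\ell_i\|_*^2\le Cx_i^2/m$. For $j<J$, the variables $\omega_i-1$ of the waiting strata are fair signs, independent except within pairs. For $j=J$, apply (A.16) to $I=U$ and use the Cauchy–Schwarz inequality. In both cases,
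$$\mathrm E\bigl[\|w-w^0\|^2\mid\text{state}\bigr]\le\frac Cm\sum_{i\text{ waiting}}x_i^2\le\frac Cm\Bigl(\sum_{i\text{ waiting}}N_{i,t}^2+2^{-j}\sum_iN_i^2\Bigr).$$
The last step uses (A.15) and the bound $C2^{-j}$ on the waiting proportion of each level-$0$ block.

Given the state at the start of stage $t$, which determines $N_{i,t}$, stratum $i$ is waiting in round $j$ with probability $2^{-j}$. Therefore
$$\mathrm E\|w-w^0\|^2\le\frac Cm\,2^{-j}\sum_i\mathrm E\bigl[N_{i,t}^2+N_{i,t+1}^2\bigr].$$
Sum over $j$ and $t$, and use (A.12) and (A.13). $\square$

*Proof of Theorem 1.* By Result 3, subtracting $w\in W$ from $y$ does not change $\widehat T_n-T$. Apply Result 4 to $y-w$, with $C_0$ large. $\square$

**Result 5.** *Under CSS$(\varepsilon)$, for every integer $k\ge1$ and $y\in L^2(\mathbb R^2)$,*
$$\operatorname{Var}[\widehat T_n]\le\frac{C_k}{n}\int|\widehat y(\xi)|^2\min\Bigl(1,\frac{|\xi|^2}{n}\Bigr)\min\Bigl(1,\frac{1+|\xi|^2}{\varepsilon n}\Bigr)^kd\xi. \tag{A.17}$$

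*Proof.* We have
$$\sigma_n^2(f)\le Ch^2\|f\|_{L^2}^2,\qquad \sigma_n^2(f)\le Ch^4\|\nabla f\|^2_{L^2}. \tag{A.18}$$
The second bound follows from Poincaré's inequality on the frames of depth $0$, which have bounded overlap.

Split $y=y_1+y_2+y_3$ according to the frequency ranges $|\xi|^2\le\varepsilon n$, $\varepsilon n<|\xi|^2\le n$ and $|\xi|^2>n$. Theorem 1 and (A.18) give the required bounds for $y_2$ and $y_3$. If $k>K$, they also do so for $y_1$, by (A.1).

If $k\le K$, repeated use of Poincaré's inequality gives, for each block $B$ of level $k$, a polynomial $p_B$ of degree at most $k$ with
$$\|y_1-p_B\|_{L^2(D_B)}+\rho_k\|\nabla(y_1-p_B)\|_{L^2(D_B)}\le C_k\rho_k^{k+1}\|\nabla^{k+1}y_1\|_{L^2(D_B)}. \tag{A.19}$$
Take $w=\sum_Bp_B\mathbf 1_B$ in (2.4), and apply the second bound of (A.18) within each $D_B$. The variance for $y_1$ is then at most $C_kn^{-2}(\varepsilon n)^{-k}\|\nabla^{k+1}y_1\|^2_{L^2}$, as required. $\square$

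**Result 6.** *Under an $\varepsilon$-safe coupling, with $\varepsilon\ge0$, an attribute $y$ that vanishes outside $q$ strata satisfies*
$$\operatorname{Var}[\widehat T_n]\ge\bigl(1-(q-1)\varepsilon\bigr)\sigma_n^2(y).$$

*Proof.* The quadratic form $\Delta(y)=(1+\varepsilon)\sigma_n^2(y)-\operatorname{Var}[\widehat T_n]$ is nonnegative, so $\Delta^{1/2}$ is a seminorm. Since the marginals are uniform, $\Delta(y\mathbf 1_{A_i})=\varepsilon\sigma_n^2(y\mathbf 1_{A_i})$. The triangle and Cauchy–Schwarz inequalities give $\Delta(y)\le q\varepsilon\sigma_n^2(y)$. $\square$

*Proof of Theorem 2.* Part (i) and the upper bound in (ii) follow from (A.17) with $k>s$, by summing over dyadic frequency ranges.

For the lower bound, fix a smooth function $\chi$ supported in the open unit disc and equal to the first coordinate on $D(0,1/2)$. Put $\chi_{z,r}=r^s\chi((\cdot-z)/r)$, where $z\in A$ and $r\le1$. Any signed sum $y$ of such functions with a common $r$ and disjoint supports satisfies
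$$\|y\|_{L^2}\le Cr^s,\qquad \|\nabla^ky\|_{L^2}\le C_kr^{s-k}.$$
Hence $\|y\|_{(s)}\le C_s$. Averaging over independent signs shows that some signed sum has variance at least the sum of the individual variances.

Let $r^2=\min(1,\gamma/(\varepsilon n))$, with $\gamma$ a small constant. Suppose first that $r\ge4bh$. Let $z$ run through a maximal $4r$-separated subset of $A$, which has at least $C^{-1}r^{-2}$ points. Each support meets at most $Cr^2n\le1/(2\varepsilon)$ strata. By Result 6, the variance for $\chi_{z,r}$ is at least $\sigma_n^2(\chi_{z,r})/2$. By (2.3), at least $C^{-1}r^2n$ strata lie in $D(z,r/2)$, and by (2.2) each contributes at least $C^{-1}h^6r^{2s-2}$ to $\sigma_n^2(\chi_{z,r})$. The sum of the variances is thus at least
$$C^{-1}n^{-2}r^{2s-2}\ge C_s^{-1}n^{-2}(1+\varepsilon n)^{1-s}.$$

If instead $r<4bh$, then $n\le C(1+\varepsilon n)$. Use one function of radius $ch/2$ in each core. Each has variance at least $C_s^{-1}h^{4+2s}$ under every coupling. The sum is at least $C_s^{-1}n^{-1-s}$, which again gives the bound.

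For (iii), (A.17) and dominated convergence give $n^2\operatorname{Var}[\widehat T_n]\to0$, while (A.18) gives $\sigma_n^2(y)=O(n^{-2})$. For smooth $y$, Taylor expansion on the cores gives
$$\liminf_nn^2\sigma_n^2(y)\ge C^{-1}\int_A|\nabla y|^2 .$$
This extends to $H^1(\mathbb R^2)$ by density and (A.18). $\square$

**Remark 1.** The argument of Bakhvalov (1959) applies to the present regions. Place four disjoint smooth positive bumps of height $h^s$ in each core, with independent random signs. Any method using $n$ observations leaves at least $3n$ signs unseen. Its worst-case mean squared error over $\mathcal F_s$ is therefore at least $C_s^{-1}nh^{2s+4}=C_s^{-1}n^{-1-s}$.

**Result 7.** *Put $|f|_n^2=\sum_ia_i\int_{A_i}f^2$ and $R_n=\min_{w\in W}|y-w|_n^2$. Under CSS$(\varepsilon)$,*
$$\operatorname{Var}[\widehat T_n]\le(1+\varepsilon)R_n\le\mathrm E[\widehat v_n]\le3R_n .$$

*Proof.* The case $K=0$ is immediate. Otherwise, subtract from $y$ its projection on $W$ for $|\cdot|_n$, so that $R_n=|y|_n^2$. The first inequality follows from Theorem 1, and the last from choosing $w=0$ in $\widehat v_n$.

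Apply (A.3) with $k=0$ and $u_i=V_i$. For $w\in W$,
$$|w|_n^2\le Ch^4S_0(w)^2\le C\sum_ia_i^2w(V_i)^2. \tag{A.20}$$
Taking expectations and using (A.2), we get $a_i^2w(u)^2\le(C/m)|w|_n^2$ for $u\in A_i$. Thus an orthonormal basis $(\psi_l)$ of $W$ for $|\cdot|_n$ satisfies $a_i^2\sum_l\psi_l(u)^2\le C/m$ on $A_i$.

By (A.20) and the least-squares identity,
$$\frac{\widehat v_n}{1+2\varepsilon}\ge\sum_ia_i^2y(V_i)^2-C\sum_l\Bigl(\sum_ia_i^2y(V_i)\psi_l(V_i)\Bigr)^2 .$$
Each inner sum is an estimator of the form (1.1) with mean zero. Since the scheme is $\varepsilon$-safe, the expected sum of their squares is at most
$$2\sum_ia_i^4\,\mathrm E\Bigl[y(V_i)^2\sum_l\psi_l(V_i)^2\Bigr]\le\frac CmR_n .$$
For large $C_0$, therefore, $\mathrm E[\widehat v_n]\ge(1+2\varepsilon)(1-\varepsilon/3)R_n\ge(1+\varepsilon)R_n$. $\square$

*Proof of Theorem 3.* Split $y$ at the frequency $|\xi|^2=\varepsilon n$ and use (A.19) with $k>s$, or (A.1) if $k>K$. This gives $R_n\le C_sn^{-1}(\varepsilon n)^{-s}\|y\|^2_{(s)}$, and (i) follows from Result 7.

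For (ii), both $\widehat T_n-T$ and $\widehat v_n$ are sums of independent contributions from the blocks of level $K$. Each such block has at most $C_\varepsilon\log^2n$ strata, and its contributions are unchanged when an element of $W$ is subtracted from $y$. They are therefore bounded in absolute value by $\beta_n$ and $\beta_n^2$, respectively, where
$$\beta_n=C_\varepsilon\,n^{-1}e_{\infty,n}\log^2n .$$
Put $v_n=\mathrm E[\widehat v_n]$. Since $v_n\ge R_n\ge c^2e_{2,n}^2/n$, condition (3.1) gives $\beta_n^2/v_n\to0$. Moreover, $\operatorname{Var}[\widehat v_n]\le\beta_n^2v_n$, so $\widehat v_n/v_n\to1$ in probability.

Every subsequence has a further subsequence along which $\operatorname{Var}[\widehat T_n]/v_n\to\lambda\in[0,1]$. Along it, $(\widehat T_n-T)/\widehat v_n^{1/2}$ converges in law to $N(0,\lambda)$, by Lindeberg's theorem if $\lambda>0$ and by Chebyshev's inequality if $\lambda=0$. The coverage bound follows. $\square$

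## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* **31** (2015) 502–516.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. In *Proc. 51st ACM Symposium on Theory of Computing* 1125–1135.

Barabesi, L., Franceschi, S. and Marcheselli, M. (2012). Properties of design-based estimation under stratified spatial sampling with application to canopy coverage estimation. *Ann. Appl. Stat.* **6** 210–228.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3** 1–8.

Bondarenko, A., Radchenko, D. and Viazovska, M. (2015). Well-separated spherical designs. *Constr. Approx.* **41** 93–112.

Bondesson, L. and Thorburn, D. (2008). A list sequential sampling method suitable for real-time sampling. *Scand. J. Stat.* **35** 466–483.

Chopin, N. and Gerber, M. (2024). Higher-order Monte Carlo through cubic stratification. *SIAM J. Numer. Anal.* **62** 229–247.

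Christ, M. (1990). A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.* **60/61** 601–628.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. In *Proc. Innovations in Theoretical Computer Science* 181–190.

Cordy, C. B. (1993). An extension of the Horvitz–Thompson theorem to point sampling from a continuous universe. *Statist. Probab. Lett.* **18** 353–362.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: The cube method. *Biometrika* **91** 893–912.

Dick, J. (2011). Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Ann. Statist.* **39** 1372–1398.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

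Grafström, A. and Tillé, Y. (2013). Doubly balanced spatial sampling with spreading and restitution of auxiliary totals. *Environmetrics* **24** 120–131.

Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* **23** 751–764.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* **119** 2934–2946.

Hasler, C. and Tillé, Y. (2014). Fast balanced sampling for highly stratified population. *Comput. Statist. Data Anal.* **74** 81–94.

He, Z. and Zhu, L. (2019). Asymptotic normality of extensible grid sampling. *Stat. Comput.* **29** 53–65.

Krieg, D. and Novak, E. (2017). A universal algorithm for multivariate integration. *Found. Comput. Math.* **17** 895–916.

Stevens, D. L. (1997). Variable density grid-based sampling designs for continuous spatial populations. *Environmetrics* **8** 167–195.
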